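# Nearly Optimal Screening for Projection onto a Tall Polyhedron via Sketched Ball Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**
Screening rules accelerate polyhedral projection by avoiding inner products with rows of the constraint matrix. We ask how many such constraint evaluations are needed. Consider $m$ constraints in $\mathbb R^n$, normalized so that the row norms and the distance to the polyhedron are at most one. Let $\delta_j$ be the slack of constraint $j$ at the solution, capped at one. We give a randomized algorithm that finds the exact projection with $\tilde O(\sum_j\min\{n,\delta_j^{-1/2}\}+n^4)$ evaluations. It does not need to know the slacks, and it depends only polylogarithmically on a given bound for the multipliers. A point with violation at most $\varepsilon$ costs $\tilde O(m\varepsilon^{-1/2}+n^4)$ evaluations, which improves the known exponent $2/3$. Conversely, if $m\ge2n$ and $n^{-2/5}\le\varepsilon\le1/\operatorname{polylog}(m)$, every randomized algorithm needs $\tilde\Omega(m\varepsilon^{-1/2})$ evaluations in the worst case, however it chooses which constraints to skip. The bounds match in this range when $m\ge n^4$. They count accesses to the matrix, not arithmetic operations.

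**Keywords** Polyhedral projection problem · Safe screening · Active set · Sketching · Oracle complexity

## 1 Introduction

Given $y\in\mathbb R^n$, we study the problem

$$\min\Big\{P(x):=\tfrac12\|x-y\|^2:\ x\in\mathcal X,\ l\le Ax\le u\Big\},\tag{1.1}$$

where $\mathcal X$ is a possibly unbounded box, $l<u$, and $A\in\mathbb R^{m\times n}$ has rows $A_j^T$. We assume that $m,n\ge2$ and that (1.1) is feasible. Let $x^*$ be the solution, and let $\lambda^*\in\mathbb R^m$ be a multiplier vector for $l\le Ax\le u$. Except in Sect. 3.3, we use the normalization

$$\|A_j\|\le1\quad(j\in[m]),\qquad\|x^*-y\|\le1.\tag{1.2}$$

The slack of row $j$ is the concave, 1-Lipschitz function

$$s_j(x):=\min\{A_j^Tx-l_j,\ u_j-A_j^Tx\}.$$

We write $\delta_j:=\min\{1,s_j(x^*)\}$.

### 1.1 The Cost Model and Previous Works

Wang, Shen, Zhang and Yang [21] accelerate two dual methods for (1.1) by a safe screening rule in the tradition of [9, 18]. The duality gap gives a ball containing $x^*$, and constraints that are inactive on the whole ball are dropped. They prove that all inactive constraints are identified in the limit, and they observe the largest savings when $m\gg n$. This leaves a basic question: how much work can screening save, if the solver and the rule are both designed as well as possible?

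We count the operation that screening avoids. An *evaluation* returns the real number $A_j^Tx$ for an index $j$ and a vector $x$ chosen by the algorithm. A product $Ax$ takes $m$ evaluations, and *reading* a row takes $n$. The data $y,l,u,\mathcal X$ are known, and other computation is free.

In the lower bound we also grant $m/n^2$ free *transposed products* $A^T\lambda$. That bound therefore covers matrix-free dual methods that stay within this allowance, with any rule for deleting, postponing or sampling constraints. Exact row norms are not supplied, so a ball test must use the bound in (1.2) or an estimate.

Existing analyses of screening bound the identification time through the smallest positive slack and the convergence rate of the solver [19]. For (1.1), linear rates depend on an error-bound constant [11]. Clarkson's sampling method [7] avoids such constants but uses order $n$ scans of the constraints; see also [2]. For linear programs, interior point methods use $\tilde O(\sqrt n)$ scans per digit of accuracy [16, 17].

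For a feasibility tolerance $\varepsilon$, smoothing [20] uses $\tilde O(1/\varepsilon)$ products, and the method of [8] reads $\tilde O((m+n)/\varepsilon^2)$ entries. The best leading term we know is $\tilde O(m\varepsilon^{-2/3})$, due to Carmon, Jambulapati, Jin and Sidford [4]. They prove it optimal for general convex constraints. For linear constraints, Kornowski and Shamir [15] prove a lower bound with the same exponent for deterministic algorithms that pay equally for $Ax$ and $A^T\lambda$.

### 1.2 Our Contributions

Our answer is a square-root law: up to logarithmic factors, a constraint costs the inverse square root of its slack.

- **Exact projection.** Put
$$\Gamma:=\sum_{j=1}^m\min\{n,\delta_j^{-1/2}\},\qquad 0^{-1/2}:=\infty.\tag{1.3}$$
Given $\Lambda\ge\max\{1,\|\lambda^*\|_1\}$, we find $x^*$ with $O((\Gamma+n^4)\log^2(mn\Lambda))$ evaluations (Theorem 3.2). Strict complementarity, a Slater point and an error bound are not needed.

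- **Approximate projection.** Tolerances $\varepsilon_j\in(0,1]$ cost $\tilde O(\sum_j\varepsilon_j^{-1/2}+n^4)$ evaluations (Theorem 3.1). For an arbitrary matrix, a point within a given attainable distance of $y$ that violates each constraint by at most a fixed fraction of $u_j-l_j$ costs $\tilde O(mn^{1/4}+n^4)$ evaluations (Theorem 3.3). For comparison, the method of [13] for $\ell_\infty$ regression at constant relative accuracy solves $\tilde O(n^{1/3})$ linear systems.

- **Optimality.** For $m\ge2n$ and $n^{-2/5}\le\varepsilon\le(C\log m)^{-6}$, every randomized algorithm needs $\Omega(m\varepsilon^{-1/2}/\log^3m)$ evaluations. This holds on instances with $\Gamma\le2m\varepsilon^{-1/2}$ and $\|\lambda^*\|_1\le1/\varepsilon$ (Theorem 4.1). For $m\ge n^3$, it also limits the fraction of constraints that any safe rule can be guaranteed to remove (Corollary 4.2).

The algorithm builds on three known ideas: Clarkson's sample and working set [7], the tradeoff between large violations and averaging in [6], and the tracking of matrix–vector products by sketches [3, 5]. We add a schedule that tests different rows at different rates, and a convex constraint that controls the cost of screening itself.

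The lower bound hides a path in a noisy matrix, next to a long decoy cycle. It uses a divergence estimate familiar from adaptive sensing [1] and a search-tree argument from monotonicity testing [10].

### 1.3 Organization of the Paper

Section 2 collects facts about projections, samples and sketches. Section 3 gives the algorithms and their evaluation counts. Section 4 proves the lower bound, and Sect. 5 concludes.

## 2 Sampled Regions and Sketched Tests

### 2.1 Two Facts About Projections

**Lemma 2.1** *Let $v_1,v_2,\dots$ be the projections of $y$ onto a decreasing sequence of closed convex sets containing $z$, and let $v_0=y$. Then $\|v_i-y\|\le\|z-y\|$ and $\sum_i\|v_i-v_{i-1}\|^2\le\|z-y\|^2$.*

***Proof*** The first claim is immediate. For the second, sum the projection inequalities $\|v_i-y\|^2\ge\|v_{i-1}-y\|^2+\|v_i-v_{i-1}\|^2$. □

**Lemma 2.2** *For every $x\in\mathcal X$,*
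$$\tfrac12\|x-x^*\|^2+\|\lambda^*\|_1\min_js_j(x)\le P(x)-P(x^*).$$

***Proof*** If $\lambda_j^*\ne0$, let $\tilde s_j\ge s_j$ be the affine slack of the active side of row $j$. The function $P-\sum_j|\lambda_j^*|\tilde s_j$ is 1-strongly convex. Its minimum over $\mathcal X$ equals $P(x^*)$ and is attained at $x^*$. □

### 2.2 A Sample of the Constraints

We use two standard results on set systems of VC dimension $h$. With probability at least $0.999$, an independent sample of size $N\ge2h$ meets every set of measure at least $C(h/N)\log N$ [12], and estimates the measures of all sets within $C\sqrt{h/N}$ [22, Sect. 8.3]. Here $C$ is an absolute constant.

**Lemma 2.3** *Let $B$ be a list of $C_0n^3$ independent uniform row indices, where $C_0$ is a sufficiently large constant. With probability at least $0.99$, the following hold.*

*(a) Every $x$ that satisfies the rows in $B$ violates at most $\nu=O(mn^{-2}\log n)$ rows.*

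*(b) For all $x$ and $t$, the fractions of indices with $s_j(x)<t$ in $B$ and in $[m]$ differ by at most $1/n$.*

*(c) If $H\succeq A_jA_j^T$ for all $j\in B$, then this holds for all but $O(mn^{-1}\log n)$ indices $j\in[m]$.*

***Proof*** The sets $\{j:s_j(x)<t\}$ are unions of two halfspaces in the variables $(A_j,l_j,u_j)$, so they have VC dimension $O(n)$. This gives (a) and (b).

For $H\succeq0$ and small $\eta>0$, the set $\{j:A_jA_j^T\not\preceq H\}$ equals $\{j:A_j^T(H+\eta I)^{-1}A_j>1\}$. This is a halfspace in the variable $A_jA_j^T$. These sets have VC dimension $O(n^2)$, which gives (c). □

### 2.3 The Sketched Ball Test

Suppose $A_j^Tw$ is known. The usual ball test determines $A_j^Tv$ within $\|v-w\|$. A sketch of the row shrinks this uncertainty.

**Lemma 2.4** *Let $G\in\mathbb R^{n\times b}$ have independent standard Gaussian entries, and let $k\ge1$. For fixed $a,\Delta$ with $\|a\|\le1$ and $\|\Delta\|^2\le1/k$,*
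$$\mathbb P\Big[\,|b^{-1}a^TGG^T\Delta-a^T\Delta|>\tfrac1{2k}\Big]\le4e^{-b/(32k)}.$$

***Proof*** For $0<t<1$ we have $\mathbb P[|\chi_b^2/b-1|>t]\le2e^{-bt^2/8}$. Apply this to the sum and the difference of the normalized vectors $a$ and $\Delta$. By polarization, the error is at most $t\|a\|\|\Delta\|$ except with probability $4e^{-bt^2/8}$. Take $t=1/(2\sqrt k)$. □

## 3 Projection Algorithms with Sketched Screening

### 3.1 Prescribed Tolerances

Algorithm 1 assigns each row a level $k$. A row of level $k$ is tracked with error $1/(2k)$ and is tested exactly at $k$ averages of the iterates. All projections involve only rows that have been read.

**Algorithm 1: Sketched screening**

Given a known closed convex set $\mathcal K$, tolerances $\varepsilon_j\in[0,1]$, and $\zeta\in(0,1)$:

1. Read the rows with $\varepsilon_j<n^{-2}$ and place them in a working set $W$. Give every other row the level $k_j$, the least power of two with $k_j\ge\varepsilon_j^{-1/2}$. Let $K$ be the largest level, or $1$ if there is none.
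2. For each level $k$, set the anchor $w_k=y$ and draw a Gaussian matrix $G_k$ with $b_k=\lceil32k\ln(24mn^2/\zeta)\rceil$ columns. Evaluate $A_j^Tw_k$ and $A_j^TG_k$ for the rows of this level. Set $t=0$.
3. While $t<K$, do the following.
   - (i) Let $v$ be the projection of $y$ onto $\{x\in\mathcal K:s_j(x)\ge0\ (j\in W)\}$.
   - (ii) For each level with $\|v-w_k\|^2>1/k$, set $w_k=v$ and evaluate its rows at $v$.
   - (iii) For each row of level $k$, estimate $A_j^Tv$ by $A_j^Tw_k+b_k^{-1}A_j^TG_kG_k^T(v-w_k)$. Evaluate the row at $v$ if its estimated slack is below $-1/(2k)$.
   - (iv) If a row evaluated in (iii) has $s_j(v)<-1/k_j$, read the first such row, add it to $W$, and return to (i).
   - (v) Accept $v$ and increase $t$ by one. For each level $k$ such that $K/k$ divides $t$, evaluate its rows at the mean of the last $K/k$ accepted points. Read those that are violated and add them to $W$.
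4. Return the mean $\bar v$ of the $K$ accepted points.

Every run is stopped, and declared a failure, if it exceeds its stated budget or meets an empty set.

**Proposition 3.1** *Suppose $\|A_j\|\le1$ for all $j$, and every point of $\mathcal K$ violates at most $\nu$ rows. Suppose also that some $z\in\mathcal K$ with $\|z-y\|\le1$ satisfies all rows. With probability at least $1-\zeta$, Algorithm 1 returns $\bar v\in\mathcal K$ such that*
$$\|\bar v-y\|\le\|z-y\|,\qquad s_j(\bar v)\ge-\varepsilon_j\quad(j\in[m]).$$
*Its number of evaluations is*
$$O\Big(\log(mn/\zeta)\sum_j\min\{n,\varepsilon_j^{-1/2}\}+n^2\nu+n^3\Big).$$

***Proof*** Consider first the ideal run, which uses true slacks in (iii). It does not depend on the matrices $G_k$. The sets in (i) decrease and contain $z$. After a rejection in (iv), the next iterate is more than $1/K$ away. By Lemma 2.1 there are at most $K^2$ rejections. Since $K\le2n$, there are at most $6n^2$ iterates.

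By Lemma 2.4 and a union bound, with probability at least $1-\zeta$ every estimate along the ideal run has error at most $1/(2k_j)$. On this event, step (iii) selects every row with $s_j(v)<-1/k_j$, and it selects only violated rows. By induction, the actual run has the same iterates as the ideal run.

The norm bound and the claim for rows initially in $W$ follow from convexity. Now consider a row of level $k$. The point $\bar v$ is the mean of the $k$ block means at which this row is tested in (v). Each block mean has slack at least $-1/k$. At most one has negative slack, because the row then enters $W$ and all later iterates satisfy it. Therefore
$$s_j(\bar v)\ge-1/k^2\ge-\varepsilon_j.$$

It remains to count evaluations. Lemma 2.1, applied to the successive anchors, shows that $w_k$ changes at most $k$ times. Hence a row of level $k$ costs at most $b_k+2k+1$ evaluations for its sketch, its anchors and its block means. Step (iii) costs at most $6n^2\nu$ in total. Steps (iv) and (v) read at most $K^2+2K\nu$ rows, at a cost of $n$ each. Adding the rows read in Step 1 gives the bound. □

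**Theorem 3.1** *Assume (1.2), and let $\varepsilon_1,\dots,\varepsilon_m\in[0,1]$ be given. With probability at least $0.9$, a point $x\in\mathcal X$ with $\|x-y\|\le\|x^*-y\|$ and $s_j(x)\ge-\varepsilon_j$ for all $j$ can be found using*
$$O\Big(\log(mn)\sum_j\min\{n,\varepsilon_j^{-1/2}\}+n^4\Big)$$
*evaluations.*

***Proof*** Read the sample $B$ of Lemma 2.3, at a cost of $O(n^4)$. Apply Proposition 3.1 with $\mathcal K=\{x\in\mathcal X:s_j(x)\ge0\ (j\in B)\}$, $z=x^*$ and $\zeta=0.01$. The term $n^2\nu=O(m\log n)$ is absorbed, since every summand is at least one. □

### 3.2 Exact Projection with Unknown Slacks

For the exact problem, we use the slacks at the current point as tolerances. This would be expensive if the current point came close to many constraints. We prevent that by a convex restriction. Define

$$\phi(s):=\big(n^{-2}+\min\{1,\max\{s,0\}\}\big)^{-1/2},$$
$$\Phi(x):=\sum_{j=1}^m\phi(s_j(x)),\qquad\hat\Phi(x):=\frac m{|B|}\sum_{j\in B}\phi(s_j(x)).$$

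For $s\in[0,1]$,
$$\phi(s)\le\min\{n,s^{-1/2}\}\le\sqrt2\,\phi(s).\tag{3.1}$$

**Lemma 3.1** *Suppose that $B$ satisfies Lemma 2.3 and that $\Gamma'\ge\Gamma$. Then the set*
$$\mathcal K(\Gamma'):=\{x\in\mathcal X:\ s_j(x)\ge0\ (j\in B),\ \hat\Phi(x)\le2\Gamma'\}$$
*is closed and convex, contains $x^*$, and satisfies $\Phi\le3\Gamma'$ throughout.*

***Proof*** The function $\phi$ is continuous, and it is convex and nonincreasing on $[0,\infty)$. Since each $s_j$ is concave, the set is closed and convex.

Write $\phi(s)=\int_0^n\mathbf 1[\phi(s)>a]\,da$. Lemma 2.3(b) then gives $|\Phi(x)-\hat\Phi(x)|\le m$ for every $x$. The other claims follow from $m\le\Gamma$ and $\Phi(x^*)\le\Gamma$. □

**Algorithm 2: Exact projection**

Given $\Lambda\ge\max\{1,\|\lambda^*\|_1\}$, set $L=\lceil\log_2(4\Lambda n^4)\rceil$ and read the sample $B$. For $\Gamma'=m,2m,4m,\dots$, up to $2mn$, make the following trial.

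1. Let $x^0$ be the projection of $y$ onto $\mathcal K(\Gamma')$.
2. For $i=0,\dots,L-1$, evaluate all rows at $x^i$ and put $\varepsilon_j=\min\{1,\max\{s_j(x^i),0\}\}$. Run Algorithm 1 on $\mathcal K(\Gamma')$ with $\zeta=1/(100L)$, and set $x^{i+1}=(x^i+\bar v)/2$.
3. Evaluate all rows at $x^L$, and read those with $s_j(x^L)<n^{-2}$. Let $\hat x$ be the projection of $y$ onto the set defined by these rows and $\mathcal X$.
4. Evaluate all rows at $\hat x$. If it is feasible, return it.

**Theorem 3.2** *Assume (1.2). Algorithm 2 never returns a point other than $x^*$. With probability at least $0.9$, it returns $x^*$ within*
$$O\big((\Gamma+n^4)\log^2(mn\Lambda)\big)$$
*evaluations.*

***Proof*** A feasible solution of a relaxation of (1.1) is optimal, which proves the first claim.

Assume that $B$ satisfies Lemma 2.3, and consider the first trial with $\Gamma'\ge\Gamma$. With probability at least $0.99$, all its calls to Algorithm 1 succeed. Then $x^i\in\mathcal K(\Gamma')$ and $P(x^i)\le P(x^*)$ for every $i$.

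By the choice of tolerances, a row satisfied at $x^i$ remains satisfied at $x^{i+1}$. The violation of any other row is at least halved. The initial violations are at most $\|x^0-x^*\|\le\|y-x^*\|\le1$. Lemma 2.2 therefore gives
$$\|x^L-x^*\|^2\le2\Lambda2^{-L}<n^{-4}.$$
Thus Step 3 reads every row that is active at $x^*$, and $\hat x=x^*$.

By (3.1) and Lemma 3.1, the tolerances in each call satisfy $\sum_j\min\{n,\varepsilon_j^{-1/2}\}=O(\Gamma')$. Each row read in Step 3 contributes at least $n/\sqrt2$ to $\Phi(x^L)$, so that step costs $O(\Gamma')$. The whole trial costs
$$O\big(L(\Gamma'\log(mnL)+n^3)\big).$$
Use this expression as the budget for every trial. Summing over $\Gamma'\le2\Gamma$ and adding the cost of $B$ proves the theorem. □

***Remark 3.1*** Suppose that, for some $\rho\in(0,1]$ and all $t\ge0$, at most $n+mt/\rho$ rows have $\delta_j\le t$. Then $\Gamma\le n^2+2m/\sqrt\rho$. For constant $\rho$ and $m\ge n^4$, the exact projection takes $O(\log^2(m\Lambda))$ evaluations per row on average. This holds even though the smallest positive slack may be of order $1/m$ or less.

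### 3.3 Arbitrary Matrices

Two-sided constraints also allow a bound that involves no norm of the data.

**Theorem 3.3** *Let $A$ be arbitrary, and let $D\ge\|x^*-y\|$ and $\theta\in(0,1]$ be given. With probability at least $0.9$, a point $x\in\mathcal X$ with $\|x-y\|\le D$ and $s_j(x)\ge-\theta(u_j-l_j)$ for all $j$ can be found using $O(mn^{1/4}\theta^{-1/2}\log(mn)+n^4)$ evaluations.*

***Proof*** Scale the rows so that $u_j-l_j=1$, and read the sample $B$. By the Kiefer–Wolfowitz theorem [14], there are weights $p_j\ge0$ with $\sum_{j\in B}p_j\le n$ such that
$$H:=\sum_{j\in B}p_jA_jA_j^T\succeq A_iA_i^T\qquad(i\in B).$$

Let $M=(H^\dagger)^{1/2}$. One product with a Gaussian vector in $\ker H$ almost surely finds all rows outside the range of $H$. With probability at least $0.99$, another $O(\log m)$ products with Gaussian vectors multiplied by $M$ estimate all norms $\|MA_j\|$ within a factor $\sqrt2$. Read the rows outside the range of $H$ and those whose estimate exceeds $\sqrt2$. By Lemma 2.3(c), this costs $O(m\log n)$. Every unread row lies in the range of $H$ and has $\|MA_j\|\le2$.

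Let $\mathcal K$ be the compact set of $x\in\mathcal X$ that satisfy $\|x-y\|\le D$ and all rows read so far. Choose $c\in\mathcal K$ and put $\xi=H^{1/2}(x-c)/\sqrt n$. Then $\|\xi\|\le1$ on $\mathcal K$. For an unread row,
$$A_j^T(x-c)=2\sqrt n\,(MA_j/2)^T\xi.$$
Apply Proposition 3.1 to the rows $MA_j/2$ and the image of $\mathcal K$, with centre $0$, tolerances $\theta/(2\sqrt n)$ and $\zeta=0.01$. Return a preimage in $\mathcal K$ of its output. □

## 4 A Lower Bound for All Screening Strategies

Throughout this section,
$$m\ge2n,\qquad n^{-2/5}\le\varepsilon\le(C\log m)^{-6},\tag{4.1}$$
where $C$ is a sufficiently large absolute constant. Let $\mathcal P(\varepsilon)$ be the class of instances that satisfy (1.2), admit a multiplier with $\|\lambda^*\|_1\le1/\varepsilon$, and have at most $\varepsilon^{-1/2}$ rows with $\delta_j<\varepsilon$. An instance of this class with $m$ rows has $\Gamma\le2m\varepsilon^{-1/2}$.

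### 4.1 The Hard Instances

For a sufficiently small constant $c_0>0$, set
$$T=\Big\lfloor\frac{c_0\varepsilon^{-1/2}}{\log^2m}\Big\rfloor,\qquad\gamma=\frac1{300\log_2m},\qquad\beta=3\sqrt{\ln m},$$
$$U=4\beta(T+1),\qquad\kappa=4UT,\qquad d=\lceil16T\kappa^2/\gamma^4\rceil,\qquad\sigma=3\beta\sqrt{d(T+1)}.$$
We have $U/(2\sigma)=\frac23\sqrt{(T+1)/d}=\Theta(T^{-2}\log^{-5/2}m)$. The choice of $c_0$ therefore ensures that
$$U/(2\sigma)\ge\varepsilon,\qquad d\le(T+1)\varepsilon^{-2}\le\varepsilon^{-5/2}\le n.\tag{4.2}$$
We work in $\mathbb R^d$ and pad with zero columns.

Take a directed graph on $d$ vertices with two components. One is the path $0\to1\to\dots\to T$, with edges $e_t=(t-1,t)$. The other is a cycle on the remaining vertices, of which there are at least $d/2$.

Choose a uniform bijection $\pi$ from vertices to columns, subject to $\pi(0)=1$. Independently, choose a uniform injection $J$ from edges to rows. We call $(\pi,J)$ the *layout*. With $E_{ji}$ denoting a matrix unit, the edge $e=(a,b)$ has the signal
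$$Z_e:=\kappa\big(E_{J(e),\pi(a)}-E_{J(e),\pi(b)}\big).$$
Let $G$ be an independent standard Gaussian $m\times d$ matrix. The instance is
$$A=\beta\mathbf 1\mathbf 1^T+G+\sum_eZ_e,\qquad y=0,\qquad\mathcal X=\{x\ge0:x_1\ge1\},\qquad l_j=-2\sigma,\qquad u_j=U.$$
To normalize it, divide the rows by $3\beta\sqrt d$ and the variables by $\sqrt{T+1}$. This divides all slacks by $\sigma$. We use the unnormalized variables below.

**Lemma 4.1** *With probability at least $0.99$, the following hold.*

*(a) The normalized instance belongs to $\mathcal P(\varepsilon)$.*

*(b) Every $x\in\mathcal X$ with $Ax\le2U\mathbf 1$ satisfies $x_{\pi(t)}\ge1/2$ for $0\le t\le T$.*

***Proof*** With probability at least $0.99$, all entries of $\beta\mathbf 1\mathbf 1^T+G$ lie in $[0,2\beta]$. Assume this. Then all rows have norm at most $3\beta\sqrt d$. On the ball $\|x\|^2\le T+1$, the lower bounds have slack at least $\sigma\ge U/2$.

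Let $z$ be the indicator vector of the path columns. Every signal vanishes at $z$, so $0\le A_j^Tz\le U/2$ for all $j$. Hence $z$ is feasible, and $\|x^*\|^2\le T+1$.

Let $x'$ be obtained from $x^*$ by setting the cycle coordinates to zero. This does not increase the values of the path rows. Since $\|x'\|_1\le T+1$, every other row has a value in $[0,U/2]$ at $x'$. Thus $x'$ is feasible, and so $x'=x^*$. By (4.2), only the $T$ path rows can have normalized slack below $\varepsilon$. Lemma 2.2, applied to $z$ after normalization, gives $\varepsilon\|\lambda^*\|_1\le1/2$. This proves (a).

For (b), the row of $e_t$ gives $\kappa(x_{\pi(t-1)}-x_{\pi(t)})\le2U$. Hence $x_{\pi(t)}\ge1-2UT/\kappa=1/2$. □

### 4.2 Discovery Times of the Edges

Fix a deterministic algorithm that makes at most $q$ evaluations and $r\le m/d^2$ transposed products on every input. Append $m$ steps that evaluate all rows at its output. Assume for now that
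$$q+2m\le mT.\tag{4.3}$$

Each step reveals linear functionals of $A$. Let $\Pi_\tau$ be the orthogonal projector, in $\mathbb R^{m\times d}$, onto the span of the functionals requested in the first $\tau$ steps. It is determined by the answers before step $\tau$. Put
$$\omega_\tau(j,i):=\|\Pi_\tau E_{ji}\|^2.$$
These numbers are nondecreasing in $\tau$. By (4.3), their sum is $\operatorname{rank}\Pi_\tau\le mT$.

For an edge $e=(a,b)$, let $\omega_\tau(e):=\omega_\tau(J(e),\pi(a))+\omega_\tau(J(e),\pi(b))$. With $\alpha:=\gamma^2/\kappa^2$, define
$$h(e):=\min\{\tau:\omega_\tau(e)>\alpha\},\qquad h'(e):=\min\{\tau:\omega_\tau(e)>\alpha/2\},$$
where $\min\emptyset=\infty$. Clearly $h'(e)\le h(e)$.

For a set $F$ of edges, let $\mathbb P_F$ be the joint law of the layout and the run when the signals of $F$ are omitted from $A$. The original law is $\mathbb P=\mathbb P_\emptyset$.

**Lemma 4.2** *(a) Let $F$ and $F'$ be disjoint. The runs under $\mathbb P_F$ and $\mathbb P_{F\cup F'}$ can be coupled, with the same layout, so that they receive the same answers before time $\min_{e\in F'}h(e)$, except with probability $|F'|\gamma$.*

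*(b) Let $e\in F$. Under $\mathbb P_F$, conditional on the run and the rest of the layout, $J(e)$ is uniform on at least $m/2$ rows.*

***Proof*** (a) Fix the layout. The new information at step $\tau$ is $(\Pi_\tau-\Pi_{\tau-1})A$. Given the past, it is Gaussian with identity covariance on the new subspace. Its means under the two laws differ by $(\Pi_\tau-\Pi_{\tau-1})\sum_{e\in F'}Z_e$.

Before the stopping time, $\|\Pi_\tau Z_e\|^2\le2\kappa^2\alpha=2\gamma^2$ for every $e\in F'$. By the chain rule, the Kullback–Leibler divergence between the stopped runs is at most $|F'|^2\gamma^2$. Pinsker's inequality gives the coupling.

(b) The matrix does not depend on $J(e)$, and the other edges occupy fewer than $d\le m/2$ rows. □

The next lemma shows that the algorithm learns little about a typical edge of the cycle.

**Lemma 4.3** *If $F$ consists of path edges and $f$ is a cycle edge, then $\mathbb P_F[h'(f)<\infty]\le4\gamma$.*

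***Proof*** Call an entry $(j,i)$ *marked* at time $\tau$ if $\omega_\tau(j,i)>\alpha/4$. At most $4mT/\alpha$ entries are ever marked. Let $N_\tau$ be the number of marked entries in the two columns of $f$.

Rotating the layout around the cycle preserves its law and the matrix. Hence the final value of $N_\tau$ has expectation at most
$$\frac{16mT}{\alpha d}\le\gamma^2m.$$
It exceeds $\gamma m$ with probability at most $\gamma$.

Now consider the event that $h'(f)<\infty$ and $N_{h'(f)}\le\gamma m$. On this event, row $J(f)$ contains one of the marked entries counted at the last time when $N_\tau\le\gamma m$. Under $\mathbb P_{F\cup\{f\}}$, this has probability at most $2\gamma$ by Lemma 4.2(b). The event is determined by the layout and the answers before $h(f)$. By Lemma 4.2(a), its probability under $\mathbb P_F$ is at most $3\gamma$. □

We now compare two path edges. Until the earlier edge is discovered, the rest of the path looks like a segment of the cycle. After that, the row of the later edge must still be located.

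**Lemma 4.4** *For $1\le t<t'\le T$,*
$$\mathbb P\big[h(e_{t'})<\infty\ \text{ and }\ h(e_{t'})\le h(e_t)+\gamma m\big]\le30\gamma.\tag{4.4}$$

***Proof*** Put $F=\{e_t\}$. Choose two cycle edges $f_1,f_2$ whose deletion leaves a segment with $T-t$ edges. Identify this segment with the path $t\to\dots\to T$, and let $f$ correspond to $e_{t'}$.

By Lemmas 4.2(a) and 4.3, the total variation distance between $\mathbb P_F$ and $\mathbb P_{F\cup\{f_1,f_2\}}$ is at most $2\gamma+8\gamma$. Under the latter law, exchanging the layouts of the two segments preserves the law of the layout and the matrix. Hence $h'(f)$ and $h'(e_{t'})$ are equally likely to be finite. Using Lemma 4.3 again, we obtain
$$\mathbb P_F[h'(e_{t'})<\infty]\le4\gamma+2\cdot10\gamma=24\gamma.$$
Restoring $e_t$ by Lemma 4.2(a) gives
$$\mathbb P\big[h'(e_{t'})<\infty\ \text{ and }\ h'(e_{t'})\le h(e_t)\big]\le25\gamma.\tag{4.5}$$

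It remains to bound the probability of the event
$$\mathcal E:\qquad h(e_t)<h'(e_{t'})\le h(e_{t'})\le h(e_t)+\gamma m.$$
Work under $\mathbb P_{\{e_{t'}\}}$. Let $\tau=h(e_t)$, and let $\tau'$ be the last step of the run that is at most $\tau+\gamma m$. Write
$$\Pi_{\tau'}=\Pi^{\mathrm{ev}}+\Pi',$$
where $\Pi^{\mathrm{ev}}$ projects onto the span of the evaluations made by time $\tau'$. Then $\Pi'$ is an orthogonal projector of rank at most $rd$.

Evaluations of different rows are orthogonal. So if row $j$ is not evaluated in $(\tau,\tau']$, then $\|\Pi^{\mathrm{ev}}E_{ji}\|^2\le\omega_\tau(j,i)$ for all $i$. On $\mathcal E$, the row $j=J(e_{t'})$ is therefore either evaluated in $(\tau,\tau']$ or satisfies
$$\sum_i\|\Pi'E_{ji}\|^2>\alpha/2.$$
There are at most $\gamma m+2rd/\alpha\le2\gamma m$ such rows, and this set of rows does not depend on $J(e_{t'})$. By Lemma 4.2(b), $\mathcal E$ has probability at most $4\gamma$.

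Finally, $\mathcal E$ is determined by the layout and the answers before $h(e_{t'})$. Lemma 4.2(a) gives $\mathbb P[\mathcal E]\le5\gamma$. Together with (4.5), this proves (4.4). □

### 4.3 The Lower Bound and Its Consequences

A union bound over consecutive edges would lose a factor $T$. A search tree loses only a logarithm.

**Theorem 4.1** *Assume (4.1). Consider a randomized algorithm that makes at most $q$ evaluations and at most $m/n^2$ transposed products. Suppose that, on every $m\times n$ instance in $\mathcal P(\varepsilon)$, it returns with probability at least $1/2$ a point*
$$x\in\mathcal X\quad\text{with}\quad\|x-y\|\le1\quad\text{and}\quad s_j(x)\ge-\varepsilon\quad(j\in[m]).$$
*Then*
$$q=\Omega\big(m\varepsilon^{-1/2}/\log^3m\big).$$
*In particular, this holds for algorithms that return $x^*$.*

***Proof*** Enforce the two budgets on all inputs. By Lemma 4.1, we can fix the random choices of the algorithm so that, with probability at least $0.49$ over the instance, it succeeds and the conclusions of that lemma hold. If (4.3) fails, there is nothing to prove.

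A successful output has $\|x\|^2\le T+1$ and $Ax\le2U\mathbf 1$ in the unnormalized variables. By Lemma 4.1(b), the appended evaluations give
$$\omega(j,\pi(t))\ge\frac{x_{\pi(t)}^2}{\|x\|^2}\ge\frac1{4(T+1)}>\alpha$$
for all $j$ and $t$ at the end of the run. Thus every $h(e_t)$ is finite.

Arrange $1,\dots,T$ in a balanced binary search tree, so that each index has at most $\log_2T$ proper ancestors. Call an index *good* if the event in (4.4) occurs for none of the pairs it forms with these ancestors. Each index is good except with probability $30\gamma\log_2T\le0.1$. With probability at least $0.8$, at least $T/2$ indices are good. Hence some successful run has this property.

In that run, let $t<t'$ be good. Their lowest common ancestor lies in $[t,t']$. Comparing both indices with it gives $h(e_{t'})>h(e_t)+\gamma m$. The run has at most $q+2m$ steps, so
$$q+2m\ge(T/2-1)\gamma m.$$
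By (4.1), $\gamma T=\Theta(\varepsilon^{-1/2}/\log^3m)$ is at least a large constant. The theorem follows. □

For $m\ge n^4$, Theorems 3.2 and 4.1 determine the cost of exact projection on $\mathcal P(\varepsilon)$ up to powers of $\log m$. The sum in Theorem 3.1 is also optimal for unequal tolerances.

**Corollary 4.1** *Let $m\ge n^2$, and let each of $\varepsilon_1,\dots,\varepsilon_m$ satisfy (4.1). The task of Theorem 3.1 requires $\Omega(\sum_j\varepsilon_j^{-1/2}/\log^4m)$ evaluations in the worst case.*

***Proof*** Divide the rows into $O(\log n)$ groups, in each of which the tolerances differ by at most a factor two. One group carries an $\Omega(1/\log n)$ fraction of the sum. Each summand lies in $[1,n^{1/5}]$, so this group has $\Omega(m/(n^{1/5}\log n))\ge2n$ rows. Apply Theorem 4.1 to this group with its largest tolerance, and make all other constraints trivial. □

The experiments in [21] plot the fraction of zero multipliers that have been screened. The last result bounds what any safe rule can guarantee for inactive rows.

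**Corollary 4.2** *Assume (4.1), $m\ge n^3$ and $q\ge m$. Consider a procedure that uses at most $q$ evaluations and $m/n^3$ transposed products. Suppose that, on every instance in $\mathcal P(\varepsilon)$ with $n$ variables and at most $m$ rows, it never discards an active row and discards an expected fraction at least $\vartheta>0$ of the inactive rows. Then*
$$\vartheta=O\Big(\frac qm\sqrt\varepsilon\,\log^4m\Big).$$

***Proof*** Deleting inactive rows preserves $x^*$ and membership in $\mathcal P(\varepsilon)$. Apply the procedure $t=\lceil\vartheta^{-1}\ln(2m)\rceil$ times. With probability at least $1/2$, only the active rows remain. There are at most $\varepsilon^{-1/2}$ of them, and one transposed product reveals each. They determine $x^*$.

If $t>\varepsilon^{-1/2}$, the claim already holds. Otherwise, since $\varepsilon^{-1/2}\le n/2$, at most $m/n^2$ transposed products are used in total. Theorem 4.1 then gives $tq=\Omega(m\varepsilon^{-1/2}/\log^3m)$. □

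## 5 Conclusion

For tall polyhedra, exact projection needs about $\sum_j\min\{n,\delta_j^{-1/2}\}$ constraint evaluations, up to logarithmic factors. In the range (4.1), no randomized strategy can improve the exponent $1/2$ in the worst case.

The results concern evaluations only. We make no running-time claim, and the lower bound does not cover methods that are given a sparsity pattern, exact row norms or Gram matrices. Two questions remain open here. One is the optimal count for tolerances below $n^{-2/5}$. The other is whether the factor $n^{1/4}$ in Theorem 3.3 can be improved.
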